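# Quadratic Reformulations of Cardinality Constraints: The Trade-off between Auxiliary Variables and Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burdakov, Kanzow, and Schwartz replace the cardinality constraint $\|x\|_0\le\kappa$ in $\mathbb R^n$ by quadratic constraints with $n$ auxiliary continuous variables. We ask how far this number can be reduced. Every exact reformulation by $N$ quadratic inequalities, convex or not, is shown to need at least $\kappa(1-\kappa/n)/(\ln N+160\ln n)-2$ auxiliary variables. For $N\ge n^{13}$, we construct one with at most $\kappa/(\ln N-12\ln n)+2$. Thus, for $\kappa\le n/2$ and $N\ge n^{13}$, the least number has order $\kappa/\ln N$, up to an additive constant. It is asymptotically equal to $\kappa/\ln N$ when $\ln n\ll\ln N\ll\kappa\ll n$. The lower bound requires no constraint qualification and no bound on the coefficients.

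**Key words.** cardinality constraints, continuous reformulation, auxiliary variables, lower bounds, perfect hashing, valued fields

**AMS subject classifications.** 90C26, 90C30, 14P10, 68Q17

## 1. Introduction

This paper concerns continuous reformulations of the problem

$$\min_x f(x)\quad\text{s.t.}\quad x\in X,\ \ \|x\|_0\le\kappa, \tag{1.1}$$

where $X\subseteq\mathbb R^n$, $\|x\|_0$ counts the nonzero entries of $x$, and $1\le\kappa<n$. Burdakov, Kanzow, and Schwartz [6] showed that, for all $f$ and $X$, the global minima are unchanged if the last constraint is replaced by

$$\sum_{j=1}^n y_j\ge n-\kappa,\qquad x_jy_j=0,\quad 0\le y_j\le1\quad(j=1,\dots,n). \tag{1.2}$$

This makes (1.1) accessible to nonlinear programming, at the price of doubling the number of variables. We study how much of this price is necessary.

Let $m(n,\kappa,N)$ be the least number of auxiliary variables with which $N$ quadratic inequalities can express the cardinality constraint. Our main result is

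$$\frac{\kappa(1-\kappa/n)}{\ln N+160\ln n}-2\ \le\ m(n,\kappa,N)\ \le\ \frac{\kappa}{\ln N-12\ln n}+2, \tag{1.3}$$

where the lower bound holds for all $N$ and the upper bound for $N\ge n^{13}$. In particular, for $\kappa\le n/2$, polynomially many constraints and a bounded number of auxiliary variables suffice if and only if $\kappa=O(\ln n)$.

The complementarity formulations in [6, 7] use at least one new variable per coordinate; see the survey [17] for related models. Without new variables, one can use $\binom n{\kappa+1}$ equations of degree $\kappa+1$, as in [18]. Huchette and Vielma [10] model combinatorial disjunctions with two discrete control variables. Their general bound on the number of constraints is proportional to the number of alternatives, here $\binom n\kappa$. Our construction combines this selection idea with perfect hashing, as used in color-coding [1]. Related compression ideas occur in Boolean encodings of cardinality constraints [12].

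The known lower bounds on the number of *integer* variables (see [10]) depend on convexity of the relaxation. We are not aware of an earlier lower bound for nonconvex quadratic reformulations of (1.1). The difficulty is that one real variable can encode the whole support of $x$, and can also vary with the values of $x$. We therefore test the reformulation at points whose nonzero entries have different orders of magnitude. We show that the behavior near such a point is governed by few constraints and few coordinates. If too many supports share these data, they can be combined into a feasible point with more than $\kappa$ nonzeros.

Section 2 collects the tools. Section 3 gives the constructions and treats pure complementarity conditions. Section 4 proves a lemma on quadratic equations, which is used for the lower bound in section 5. Section 6 contains final remarks.

*Notation:* We write $[n]=\{1,\dots,n\}$. A *quadric* is a polynomial of degree at most two. A $\kappa$*-set* is a subset of $[n]$ with $\kappa$ elements.

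## 2. Preliminaries

We first make the notion of a reformulation precise.

**Definition 2.1.** Quadrics $q_1,\dots,q_N$ on $\mathbb R^n\times\mathbb R^m$ form a *reformulation with $m$ auxiliary variables* if, for all $x\in\mathbb R^n$,

$$\|x\|_0\le\kappa\iff\exists y\in\mathbb R^m:\ q_k(x,y)\ge0\quad\forall k\in[N]. \tag{2.1}$$

An equation counts as two inequalities. Binary variables are covered through $y_i^2=y_i$.

The rest of this section is needed only in section 5. Let $\mathbb K$ be the field of Hahn series $\sum_\gamma c_\gamma t^\gamma$ with complex coefficients and well-ordered support in $\mathbb R$. The valuation $v$ is the least exponent. Put $\mathcal O=\{v\ge0\}$ and $\mathfrak m=\{v>0\}$. A bar denotes the residue in $\mathcal O/\mathfrak m=\mathbb C$. An object is called *real* if it is defined over the subfield $\mathbb K_{\mathbb R}$ of series with coefficients in $\mathbb R$. We use the following standard facts.

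**(P1)** The field $\mathbb K$ is algebraically closed and maximally complete [16]. The field $\mathbb K_{\mathbb R}$ is real closed, with $t$ a positive infinitesimal, so first-order statements transfer to it from $\mathbb R$ [3]. Hensel's lemma holds: a polynomial map $g:\mathcal O^p\to\mathcal O^p$ with $g(0)\in\mathfrak m^p$ and $g'(0)$ invertible over $\mathcal O$ has a unique zero in $\mathfrak m^p$. This zero is real if $g$ is.

**(P2)** Let $a=(a_1,\dots,a_k)\in\mathbb R^k$ have $\mathbb Q$-linearly independent entries. Consider the series $\sum_{\alpha\in\mathbb Z^k}c_\alpha t^{\alpha\cdot a/r}$, with $c_\alpha\in\mathbb R$ and some $r\in\mathbb N$, that have finitely many terms below any given exponent. They form a real closed field, since this field is henselian with divisible value group and residue field $\mathbb R$.

**(P3)** An *automorphism* will mean a field automorphism of $\mathbb K$ that fixes $\mathbb C$ and preserves $v$. For $a,r$ as in (P2) and units $\omega_j\in\mathcal O^\times$, there is an automorphism with $t^{a_j/r}\mapsto\omega_jt^{a_j/r}$. If all $\omega_j$ are real and positive, it can be chosen to preserve $\mathbb K_{\mathbb R}$ and hence its order.

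Indeed, write $\omega_j=\exp\mu_j$ with $\mu_j\in\mathcal O$, and choose $\mathbb Q$-linear maps $\varphi_j:\mathbb R\to\mathbb Q$ with $\varphi_j(a_i/r)=\delta_{ij}$. Substitute $t^\gamma\exp(\sum_j\varphi_j(\gamma)\mu_j)$ for $t^\gamma$. The resulting embedding is onto by maximal completeness.

**(P4)** Let $z(\omega)$ be a $d$-tuple of Laurent series in $k$ variables over $\mathbb K$ whose coefficient valuations tend to infinity. Suppose that the set of $\omega\in(\mathcal O^\times)^k$ with $z(\omega)\in\mathcal O^d$ is nonempty. Then the corresponding residues $(\bar\omega,\overline{z(\omega)})$ form a Zariski closed subset of $(\mathbb C^\times)^k\times\mathbb C^d$ of dimension $k$.

This holds because the set is an affinoid domain of dimension $k$. Reduction of affinoids is surjective on points and preserves dimension and finite maps [4, sections 6.3.4, 6.3.5, 7.1.5].

**(P5)** A *lattice* in a finite-dimensional $\mathbb K$-space is the $\mathcal O$-span of a basis. Any two lattices $\Lambda,L$ have bases of the form $(b_i)$ and $(t^{\ell_i}b_i)$. The formula $\operatorname{dist}(\Lambda,L)^2=\sum\ell_i^2$ makes the set of lattices a complete CAT(0) space. The segment from $\Lambda$ to $L$ consists of the lattices with bases $(t^{s\ell_i}b_i)$, $0\le s\le1$. See [5, sections 1 and 3] and [15]. In particular, $\operatorname{dist}(\Lambda,\cdot)^2$ is strongly convex along segments.

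For $L\subseteq\Lambda$, we call the numbers $\ell_i\ge0$ the *exponents* of $L$ and their sum its *index*. The sorted exponents do not decrease when $L$ shrinks. The index is additive under passage to a subspace and its quotient. A lattice invariant under complex conjugation has a real basis.

## 3. Reformulations with few auxiliary variables

We first consider constraints of the type used in (1.2), and then general quadratic inequalities.

### 3.1. Complementarity conditions

In this class, about $\kappa$ variables are necessary and sufficient when $\kappa\le n/2$. The construction is the classical locator polynomial of Prony's method.

**Proposition 3.1.** *Consider reformulations consisting of linear constraints and equations $h\tilde h=0$ with affine functions $h,\tilde h$. There is one with $\kappa$ auxiliary variables. If $\kappa\le n/2$, each has at least $\kappa-\log_2(2\kappa+1)$ auxiliary variables.*

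*Proof.* A monic polynomial of degree $\kappa$ has at most $\kappa$ roots, and these can be prescribed. Hence the equations
$$x_j\,(j^\kappa+y_1j^{\kappa-1}+\dots+y_\kappa)=0\qquad(j\in[n])$$
form a reformulation.

For the lower bound, set $x_j=0$ for $j>2\kappa$ and start with the space $\mathbb R^{2\kappa+m}$. Whenever some product $h\tilde h$ does not vanish identically on a current affine subspace, replace that subspace by its intersections with $\{h=0\}$ and $\{\tilde h=0\}$. Each step lowers the dimension, so at most $2^{\kappa+m}$ final subspaces have dimension at least $\kappa$.

The feasible part of a final subspace is convex. It therefore projects into a single coordinate subspace of dimension $\kappa$. All these coordinate subspaces must be covered, so $2^{\kappa+m}\ge\binom{2\kappa}{\kappa}\ge4^\kappa/(2\kappa+1)$. ∎

### 3.2. General quadratic inequalities

With inequalities, one variable can account for almost $\ln N$ nonzeros.

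**Theorem 3.2.** *If $N\ge n^{13}$, then $m(n,\kappa,N)\le\kappa/(\ln N-12\ln n)+2$.*

*Proof.* Put $b=\lfloor\ln N-10\ln n\rfloor$ and $r=\lceil\kappa/b\rceil$. Write $\kappa=b_1+\dots+b_r$ with $1\le b_i\le b$.

A random map $[n]\to[b_i]$ is injective on a given set of at most $b_i$ elements with probability at least $b_i!/b_i^{b_i}>e^{-b}$. Take $\lceil ne^b\rceil$ independent maps. The probability that some such set has no injective map among them is at most $2^ne^{-n}<1$. Hence there is a family $\mathcal H_i$ of at most $2ne^b$ maps that contains an injective one for every such set.

A *state* of layer $i$ is a triple $(l,u,h)$ with integers $0\le l\le u\le n$ and $h\in\mathcal H_i$. Each layer has at most $M=4n^3e^b$ states. Give the states of each layer distinct labels $\alpha\in(l,l+1)$. Choose $C$ such that $C(\alpha-\alpha')^2\ge n+1$ for distinct labels of the same layer.

We use variables $y_0,\dots,y_r$ and the abbreviation $y_{r+1}=(n+\frac12)y_0$. Impose $-y_0\le x_j\le y_0$ for all $j$, and $y_1\le y_0$. For each layer $i$, impose
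$$\alpha_{\min}y_0\le y_i\le\alpha_{\max}y_0,\qquad(y_i-\alpha y_0)(y_i-\alpha'y_0)\ge0, \tag{3.1}$$
where $\alpha,\alpha'$ runs over its pairs of consecutive labels. For each state $(l,u,h)$ of layer $i$, with label $\alpha$, impose
$$\begin{aligned}y_0\bigl(y_{i+1}-(u+1)y_0\bigr)&\le C(y_i-\alpha y_0)^2,\\ \pm x_jx_k&\le C(y_i-\alpha y_0)^2\qquad(l<j<k\le u,\ h(j)=h(k)).\end{aligned} \tag{3.2}$$

If $y_0=0$, then $x=0$. If $y_0>0$, then (3.1) says that $y_i/y_0$ is the label of a state $(l_i,u_i,h_i)$. For all other states, (3.2) holds automatically. The remaining conditions say that
$$l_1=0,\qquad l_{i+1}\le u_i\quad(i<r),\qquad u_r=n,$$
and that $h_i$ is injective on the part of the support of $x$ in $(l_i,u_i]$. These intervals cover $[n]$, so $\|x\|_0\le\sum b_i=\kappa$.

Conversely, let $\|x\|_0\le\kappa$. Split $[n]$ into consecutive intervals, the $i$th containing at most $b_i$ nonzeros. Choose injective maps $h_i$ and any $y_0>\|x\|_\infty$. The corresponding labels give a feasible point.

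There are at most $2rMn^2+2n+1\le9n^6e^b\le n^{10}e^b\le N$ inequalities. The number of auxiliary variables is $r+1\le\kappa/b+2$, and $b\ge\ln N-12\ln n$. ∎

## 4. Systems of quadratic equations

The next lemma gives a condition under which no further quadric vanishes on a component of the solution set of a quadratic system. It is related to the rank restrictions of Landsberg [13] and the high-strength principle of Ananyan and Hochster [2]. We need a version whose threshold does not depend on the number of equations.

**Lemma 4.1.** *Let $W$ be a $p$-dimensional space of quadrics on $\mathbb C^d$ such that*
$$\dim\{g\in W: g|_E=0\}<\tfrac12\operatorname{codim}E \tag{4.1}$$
*for every nonempty proper affine subspace $E$. Suppose that $W$ vanishes on an irreducible variety $Y$ of dimension $d-p$. Then every quadric vanishing on $Y$ belongs to $W$, and a basis of $W$ has linearly independent gradients at a general point of $Y$.*

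*Proof.* Consider pairs $(E,Y')$, where $E$ is an affine subspace of some codimension $\rho$, and $Y'\subseteq Y\cap E$ is an irreducible variety with $\dim Y'\ge\dim Y-\rho/2$. One such pair is $(\mathbb C^d,Y)$. Choose a pair with $\rho$ maximal, and let $V$ be the space of quadrics on $E$ that vanish on $Y'$. We claim that a basis of $V$ has independent gradients at a general point of $Y'$.

Otherwise, there are linearly independent $g_1,\dots,g_c,h\in V$ and regular functions $\lambda_i$ on a smooth dense open subset of $Y'$ with the following properties. On this subset, the $\nabla g_i$ are independent and
$$\nabla h(z)=\sum_i\lambda_i(z)\nabla g_i(z). \tag{4.2}$$
Fix a point $z$ near which $\lambda$ has constant rank. The nonzero quadric $h-\sum\lambda_i(z)g_i$ vanishes at $z$ together with its gradient. Its Hessian $A$ therefore has rank $\rho'\ge1$.

Let $T$ be the tangent space of $Y'$ at $z$. Differentiating (4.2) gives
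$$A\xi=\sum_i(\lambda_i'(z)\xi)\,\nabla g_i(z)\qquad(\xi\in T).$$
The right-hand side annihilates $T$. Thus the image of $T$ modulo $\ker A$ is isotropic for a nondegenerate form in $\rho'$ variables. It follows that $\operatorname{rank}\lambda'(z)=\dim AT\le\rho'/2$.

The fiber of $\lambda$ through $z$ therefore has dimension at least $\dim Y'-\rho'/2$. By (4.2), it lies in $z+\ker A$, which has codimension $\rho'$ in $E$. This contradicts the maximality of $\rho$ and proves the claim.

The claim gives $\dim V\le\dim E-\dim Y'\le p-\rho/2$. Hence the restriction map $W\to V$ has a kernel of dimension at least $\rho/2$. By (4.1), $\rho=0$. Thus $Y'=Y$ and $V=W$. ∎

## 5. The lower bound

This section proves the following result. It needs exactness only on the unit cube, so it also covers nonnegative bounded variables.

**Theorem 5.1.** *Suppose that quadrics $q_1,\dots,q_N$ on $\mathbb R^n\times\mathbb R^m$ satisfy (2.1) for all $x\in[0,1]^n$. Then*
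$$m\ge\frac{\kappa(1-\kappa/n)}{\ln N+160\ln n}-2.$$

Until the last line of the proof, we assume $m\ge1$.

### 5.1. A perturbed program and its KKT points

Enlarge $x$ by new coordinates, indexed by a set $J$ and grouped into blocks $0,\dots,N+m$ of ten coordinates each. Let $s_k(x)$ be the sum of the squares in block $k$. Put $q_0=-\|y\|_2^2$ and
$$\tilde q_k=q_k+s_k\qquad(k=0,\dots,N).$$

We will choose $\mathbb Q$-linearly independent numbers $a_j$, $j\in[n]\cup J$, and put $\varepsilon_j=t^{a_j}$. For $A\subseteq[n]$, write $\hat A=A\cup J$. Let $x^A$ have entries $\varepsilon_j$ on $\hat A$ and zeros elsewhere.

First choose $a_1,\dots,a_n>0$. By transfer, each $\kappa$-set $S$ has a real $y^S$, algebraic over $\mathbb R(\varepsilon_j:j\in S)$, with $q_k(x^S,y^S)\ge0$ for all $k\in[N]$. Choose the $a_j$ in block $0$ so negative that all $y^S$ lie in the ball $\|y\|_2^2\le s_0(\varepsilon)$.

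For $|A|>\kappa$, the function $\max_{k\in[N]}(-q_k(x^A,y))$ has a positive minimum on this ball, again by transfer. Choose the remaining $a_j$ so large that $s_1(\varepsilon),\dots,s_N(\varepsilon)$ are below all these minima. Then
$$\tilde q_k(x^A,y)\ge0\ \ (k=0,\dots,N)\quad\text{has no real solution if }|A|>\kappa. \tag{5.1}$$

For a $\kappa$-set $S$, consider the program
$$\min_y\ \sum_{i=1}^m s_{N+i}(\varepsilon)\,y_i\quad\text{s.t.}\quad\tilde q_k(x^S,y)\ge0\quad(k=0,\dots,N)$$
over the real closed field (P2) belonging to $(a_j)_{j\in\hat S}$. Its feasible set is nonempty, closed, and bounded. Choose a minimizer, and let $I$ be its active set.

The numbers $s_k(\varepsilon)$ are algebraically independent over $\mathbb R(\varepsilon_1,\dots,\varepsilon_n)$. By the algebraic form of Sard's theorem, the critical values of a polynomial map over this field lie in a proper subvariety defined over it. Hence the active gradients are independent. So $|I|\le m$, and the minimizer satisfies the KKT equations
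$$\tilde q_k=0\quad(k\in I),\qquad s_{N+i}-\sum_{k\in I}\lambda_k\frac{\partial q_k}{\partial y_i}=0\quad(i\in[m]).$$

Write these as $G(x,w)=0$, where $w=(y,\lambda)$ has $p=m+|I|\le2m$ entries. The system $G=G_I$ consists of $p$ quadrics with coefficients in $\mathbb R$. Each is the sum of its own $s_k$ and a polynomial in $x_1,\dots,x_n,w$. Denote the chosen KKT point by $P_S=(x^S,w^S)$.

By the same Sard argument, all solutions $w$ of $G(x^A,w)=0$ are nondegenerate. Bézout's theorem gives
$$\#\{w\in\mathbb K^p:G(x^A,w)=0\}\le2^p\qquad(A\subseteq[n]). \tag{5.2}$$

### 5.2. A canonical neighborhood

We now attach a neighborhood to each zero of $G$. It is chosen by a minimization principle similar to Kollár's choice of semistable models [11].

Let $E_A$ be the $\mathbb K$-space of all $(x,w)$ with $x_j=0$ for $j\notin\hat A$, and put
$$\Lambda_A=\{(x,w)\in E_A:\ x_j\in\varepsilon_j\mathcal O\ \ \forall j,\ \ w\in\mathcal O^p\}.$$
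Let $P\in E_A$ be a zero of $G$, and let $L\subseteq\Lambda_A$ be a lattice with exponents $\ell_i$. Define $\mathcal G(P,L)\subseteq\mathbb K^p$ as the $\mathcal O$-module generated by
$$G'(P)\xi,\quad G''(\xi,\xi')\qquad(\xi,\xi'\in L).$$
It is also generated by the values of $G$ on $P+L$, so it depends only on this set. The next proof shows that it is a lattice. Let $\nu(P,L)$ be the valuation of the determinant of one of its bases. For $\eta>0$, put
$$\Phi_P(L)=\sum_i\bigl(\tfrac14\ell_i+\eta\ell_i^2\bigr)-\nu(P,L).$$

**Lemma 5.2.** *Among the lattices of $E_A$ contained in $\Lambda_A$, the function $\Phi_P$ has a unique local minimizer $L(P)$, and it is global. For fixed $P$, its exponents are bounded independently of $\eta$.*

*Proof.* Let $V_c$ be the coordinate subspace of the blocks occurring in the first $c$ components of $G$. Project $L\cap V_c$ to the block of component $c$, and let $i_c$ be the index of this projection in the corresponding part of $\Lambda_A$. Then $\sum_ci_c\le\sum_i\ell_i$.

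The $10\times10$ Gram matrix of a basis of this projection has determinant of valuation $2i_c+\text{const}$. One of its entries therefore has valuation at most $i_c/5+\text{const}$. This gives a vector $G''(\xi,\xi')\in\mathcal G(P,L)$ whose $c$th entry has that valuation and whose later entries vanish. These $p$ vectors form a triangular matrix. Hence $\mathcal G(P,L)$ is a lattice, and
$$\nu(P,L)\le\tfrac15\sum\ell_i+\text{const},\qquad\Phi_P(L)\ge\tfrac1{20}\sum\ell_i-\text{const}, \tag{5.3}$$
with constants independent of $L$ and $\eta$.

The function $\nu(P,\cdot)$ is Lipschitz continuous. Along a segment, it is the minimum of the valuations of finitely many minors, each affine in the parameter. Thus $\Phi_P$ is continuous, bounded below, and strongly convex on the closed convex set $\{L\subseteq\Lambda_A\}$. Minimizing sequences are therefore Cauchy, and the first assertion follows from (P5). The second follows from (5.3), since $\Phi_P(\Lambda_A)$ does not depend on $\eta$. ∎

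Fix $\eta$ so small that
$$\tfrac14+2\eta\ell_i<\tfrac13 \tag{5.4}$$
for all exponents of the finitely many lattices $L(P_S)$.

For $L=L(P)$, put $D=P+L$, $\mathcal G=\mathcal G(P,L)$, and $d=\dim E_A$. Choose a basis $(b_i)$ of $L$ and write the points of $D$ as $P+\sum z_ib_i$. The *residue* of such a point is $\bar z\in\mathbb C^d$. A polynomial $f$ is *integral on $D$* if its coefficients as a polynomial in $z$ lie in $\mathcal O$. It then has a residue $\bar f\in\mathbb C[z]$.

Let $\langle G\rangle$ be the $\mathbb K$-span of the components of $G$. The coordinates $g_1,\dots,g_p$ of $G$ in a basis of $\mathcal G$ are integral on $D$ and have independent residues. The span $W$ of these residues consists of the residues of all integral members of $\langle G\rangle$. If $P$ is real, then $L$ is invariant under conjugation by uniqueness, and we choose both bases real.

**Lemma 5.3.** *With this notation, the following hold.*

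(a) *At most $8p$ exponents of $L$ are positive.*

(b) *If $\xi\in\Lambda_A$, $G'(P)\xi\in\mathcal G$, and $G''(\xi,L)\subseteq\mathcal G$, then $\xi\in L$.*

(c) *If $P=P_S$, then $W$ satisfies (4.1).*

*Proof.* (a) Suppose that $k$ exponents are positive. Decrease each by a small $s>0$. The sum in $\Phi_P$ falls by at least $ks/4$. The new lattice lies in $t^{-s}L$, so $\nu$ falls by at most $2ps$. Optimality gives $k\le8p$.

(b) If $\xi\notin L$, choose $s>0$ with $t^{2s}\xi\in L\setminus\mathfrak mL$. Then $L+\mathcal Ot^s\xi$ is a strictly larger lattice in $\Lambda_A$. It has the same module $\mathcal G$, because $G''(t^s\xi,t^s\xi)=G''(\xi,t^{2s}\xi)\in\mathcal G$. This contradicts optimality.

(c) Suppose first that $k$ independent members of $W$ vanish on a linear subspace of codimension $\rho\ge1$. After changing bases, these are $\bar g_1,\dots,\bar g_k$, and the subspace is $z_1=\dots=z_\rho=0$. Multiply $b_1,\dots,b_\rho$ by $t^s$ for a small $s>0$. All coefficients of $g_1,\dots,g_k$ then have valuation at least $s$, so $\nu$ grows by at least $ks$.

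Each sorted exponent grows by an amount in $[0,s]$, and the index grows by $\rho s$. By (5.4), the sum in $\Phi_P$ grows by less than $\rho s/3$. Hence $k<\rho/3$.

Now let $k$ independent members vanish on an affine subspace of codimension $\rho\ge1$. Their quadratic parts vanish on its direction space. Since they also vanish at $0$, they restrict to linear forms there. They thus vanish on a proper linear subspace of codimension at most $\rho+k$. So $k<(\rho+k)/3$, that is, $k<\rho/2$. ∎

### 5.3. Local structure at a KKT point

Fix $P=P_S$, so that $d=|\hat S|+p$. For $j\in\hat S$, let $u_j$ be the residue of the function $x_j/\varepsilon_j$. It is affine on $\mathbb C^d$, with $u_j(0)=1$. Put
$$K=\{\xi\in\mathbb C^d:\ \partial_\xi g=0\ \text{ identically, for all }g\in W\}.$$
The next lemma says that the constraints behave like monomials along $K$, and that $K$ has a direction for all but $O(m)$ coordinates.

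**Lemma 5.4.** *The following hold.*

(a) *The gradients of $\bar g_1,\dots,\bar g_p$ at $0$ are independent.*

(b) *On $E_S$, each $\tilde q_k$ is congruent modulo $\langle G\rangle$ either to $0$ or to $\pi f$. Here $\pi>0$, and $f$ is a real quadric, integral on $D$, with $\bar f|_K=\prod_ju_j^{\alpha_j}|_K$ for some integers $\alpha_j\ge0$.*

(c) *There are a set $B\subseteq S$ with $|B|\le49p$ and vectors $\xi_j\in K\cap\mathbb R^d$, $j\in S\setminus B$, such that $\partial_{\xi_j}u_i=\delta_{ij}$ for all $i\in\hat S$.*

*Proof.* Let automorphisms act coordinatewise. They preserve $\Lambda_S$ and fix the coefficients of $G$. Hence $\sigma L=L(\sigma P)$, with the same optimal value. If $\sigma P\in D$, then also $\Phi_{\sigma P}(L)=\Phi_P(L)$, and uniqueness gives $\sigma L=L$. Therefore
$$H=\{\sigma:\sigma P\in D\}$$
is the stabilizer of $D$. Each $\sigma\in H$ induces an affine bijection $\bar\sigma$ of the residue space $\mathbb C^d$, and
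$$W\circ\bar\sigma=W,\qquad u_j\circ\bar\sigma=\theta_ju_j,\qquad\theta_j=u_j(\bar\sigma(0))\ne0. \tag{5.5}$$
Let $\Omega$ be the orbit of $0$, and let $U=\{z:u_j(z)\ne0\ \forall j\in\hat S\}$.

The coordinates of $P$ are series as in (P2), with a common $r$. Substituting $\omega_jt^{a_j/r}$ for $t^{a_j/r}$ gives Laurent series $P(\omega)$. By (P3), each $P(\omega)$ with units $\omega_j$ is an image of $P$ under an automorphism. Apply (P4) to the $z$-coordinates of $P(\omega)$. Since $\bar\omega_j^{\,r}=u_j(\bar z)$, the resulting closed set is finite over $U$. Its image is closed in $U$, has dimension $d-p$, and lies in $\Omega$.

So there is an irreducible variety $Y\subseteq\mathbb C^d$ with
$$\dim Y=d-p,\qquad\emptyset\ne Y\cap U\subseteq\Omega.$$
After applying some $\bar\sigma$, we have $0\in Y$. The space $W$ vanishes on $\Omega$ and hence on $Y$. By Lemma 5.3(c), Lemma 4.1 applies.

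(a) The gradients are independent at some point of $\Omega$. By (5.5), they are independent at $0$.

(b) By Lemma 4.1, $Y$ is an irreducible component of the zero set of $W$. The irreducible set $Y+K$ lies in this zero set and contains $Y$. Hence $K\subseteq Y$.

Suppose that $\tilde q_k\notin\langle G\rangle$ on $E_S$. Extend $g_1,\dots,g_p$ to a real $\mathcal O$-basis of the integral quadrics. Drop the $g_i$-components of $\tilde q_k$ and rescale the rest. This gives $\tilde q_k\equiv\pi f$ with $\pi>0$, $f$ real and integral, and $\bar f\notin W$. By Lemma 4.1, $\bar f$ is nonzero somewhere on $\Omega$.

For $\sigma\in H$, we have $\pi f(\sigma P)=\tilde q_k(\sigma P)=\sigma(\tilde q_k(P))$, whose valuation does not depend on $\sigma$. So $\bar f$ has no zero on $\Omega$. As $\tilde q_k(P)\ge0$, we have $\bar f(0)>0$, and we may normalize $\bar f(0)=1$.

The polynomial $\bar f|_K$ has no zero on $K\cap U\subseteq\Omega$. By the Nullstellensatz, each of its irreducible factors divides $\prod_ju_j|_K$. This proves (b).

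(c) By Lemma 5.3(a), the affine map $u=(u_j)_{j\in\hat S}$ has rank at least $|\hat S|-8p$. Its fibers have dimension at most $9p$, so $\dim u(Y)\ge|\hat S|-9p$. Choose $F\subseteq\hat S$ with $|F|\ge|\hat S|-9p$ such that the $u_j$, $j\in F$, are algebraically independent on $Y$.

An irreducible complex variety is not a countable union of proper subvarieties. Hence there is $\sigma\in H$ for which the numbers $\theta_j$, $j\in F$, are multiplicatively independent.

Consider the operator $f\mapsto f\circ\bar\sigma$. Extend its eigenvectors $1$ and $u_j$, $j\in F$, to a basis of the affine functions by generalized eigenvectors $h_1,\dots,h_{d-|F|}$. There are at most $10p$ of these. Let $\Gamma\subseteq\mathbb C^\times$ be the group generated by their eigenvalues, the eigenvalues on $W$, and the $\theta_i$ with $i\notin F$. Its rank is at most $10p+p+9p=20p$.

The monomials $u_F^\alpha h^\beta$ of degree at most two form a basis of the quadrics consisting of generalized eigenvectors. The space $W$ and the functions $u_i$, $i\notin F$, lie in the sum of the generalized eigenspaces with eigenvalues in $\Gamma$. Every monomial occurring in them therefore satisfies $\theta_F^\alpha\in\Gamma$.

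By multiplicative independence, these vectors $\alpha$ span a space of dimension at most $20p$. Each has at most two nonzero entries, so together they involve at most $40p$ indices. For every other $j\in F$, the coordinate direction of $u_j$ in the system $(u_F,h)$ lies in $K$ and annihilates all $u_i$ with $i\ne j$. Since $W$ and $u$ are defined over $\mathbb R$, we can take its real part as $\xi_j$. At most $9p+40p$ indices have been excluded. Let $B$ consist of those in $S$. ∎

### 5.4. Reduction to few coordinates

We next express this structure in terms of data that many supports can share.

An *anchor* is a triple $(I,B,Q)$, where $Q=(x^B,w)$ is a real zero of $G=G_I$. It determines the lattices $M=L(Q)\subseteq\Lambda_B$ and $\mathcal G=\mathcal G(Q,M)$. For $j\in[n]\setminus B$, a *$j$-direction* is a real vector $\zeta\in\Lambda_{B\cup\{j\}}$ with
$$x_j(\zeta)=\varepsilon_j,\qquad x_i(\zeta)\in\mathfrak m\varepsilon_i\ \ (i\in\hat B),\qquad G'(Q)\zeta\in\mathfrak m\mathcal G,\qquad G''(\zeta,M)\subseteq\mathfrak m\mathcal G.$$

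**Proposition 5.5.** *Every $\kappa$-set $S$ has an anchor with $|I|\le m$, $B\subseteq S$, $|B|\le98m$, and $G'(Q)M=\mathcal G$, for which $j$-directions exist for all $j\in S\setminus B$. Moreover, every choice $(\zeta_j)_{j\in S\setminus B}$ of these directions has the following properties.*

(a) *$G''(\zeta_i,\zeta_j)\in\mathfrak m\mathcal G$ for all $i,j\in S\setminus B$.*

(b) *On $E_S$, each $\tilde q_k$ is congruent modulo $\langle G\rangle$ either to $0$ or to $\pi f$. Here $\pi>0$, the quadric $f$ is real and integral on $Q+M+\sum\mathcal O\zeta_j$, and the residue of the polynomial $c\mapsto f(Q+\sum c_j\zeta_j)$ is a monomial with coefficient $1$.*

*Proof.* Start with $P=P_S$, $L=L(P)$, and $\mathcal G=\mathcal G(P,L)$, and take $B$ and $\xi_j$ from Lemma 5.4. Lift the $\xi_j$ to real vectors $\zeta_j\in L$. After a linear change congruent to the identity modulo $\mathfrak m$, we have $x_i(\zeta_j)=\delta_{ij}\varepsilon_j$ for $i,j\in S\setminus B$. With $M=L\cap E_B$, it follows that
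$$L=M\oplus\bigoplus_j\mathcal O\zeta_j,\qquad\Lambda_S=\Lambda_B\oplus\bigoplus_j\mathcal O\zeta_j. \tag{5.6}$$
The condition $\xi_j\in K$ means that
$$G'(P')\zeta_j\in\mathfrak m\mathcal G\quad(P'\in D),\qquad G''(\zeta_j,L)\subseteq\mathfrak m\mathcal G. \tag{5.7}$$

The point $P-\sum\zeta_j$ lies in $E_B$, and its residue lies in $K$. At this residue, the $\bar g_i$ vanish and have the same gradients as at $0$. These gradients are independent and annihilate the $\xi_j$. Hensel's lemma therefore gives a real zero
$$Q\in P-\sum_j\zeta_j+\mathfrak mM$$
of $G$, with $G'(Q)M=\mathcal G$. In particular, $\mathcal G(Q,M)=\mathcal G$, and $x_i(Q)\in\varepsilon_i(1+\mathfrak m)$ for $i\in\hat B$.

We claim that $M=L(Q)$ in $E_B$. Let $M'\subseteq\Lambda_B$ be a lattice sufficiently close to $M$, and put $L'=M'\oplus\bigoplus\mathcal O\zeta_j$. Then $P-Q\in L'$. By (5.6), $L'$ and $M'$ have the same positive exponents. Also $\mathcal G(Q,L')=\mathcal G(Q,M')$: by (5.7), the additional generators lie in $t^s\mathcal G$ for a fixed $s>0$, whereas $G'(Q)M'$ is close to $\mathcal G$. Consequently,
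$$\Phi_Q(M')=\Phi_P(L')\ge\Phi_P(L)=\Phi_Q(M).$$
The claim follows from Lemma 5.2.

The $\zeta_j$ satisfy the conditions defining $j$-directions at $Q$. By Lemma 5.3(b), any other $j$-direction differs from $\zeta_j$ by a vector $\chi\in M$. We have $G'(Q)\chi\in\mathfrak m\mathcal G$, and $G''(\chi,L)\subseteq\mathfrak m\mathcal G$ by (5.6) and (5.7). So the residue of $\chi$ lies in $K$, and (5.6) and (5.7) hold for every choice of directions. This gives (a).

For every choice, the point $Q+\sum c_j\zeta_j$ with $c_j\in\mathcal O$ has its residue in $K$. There $u_j=\bar c_j$ for $j\in S\setminus B$ and $u_i=1$ for $i\in\hat B$. Hence (b) follows from Lemma 5.4(b).

Finally, (P3) provides an order-preserving automorphism that sends $x_i(Q)$ to $\varepsilon_i$ for $i\in\hat B$ and fixes the other $\varepsilon_j$. It carries $Q$ to a point $(x^B,w)$ and preserves all properties just proved. ∎

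### 5.5. Combining supports

Assign to each $\kappa$-set one anchor as in Proposition 5.5. Let $\mathcal F$ be the family of $\kappa$-sets assigned to a given anchor. The next step adapts the limit argument of Håstad, Jukna, and Pudlák [9] from Boolean circuits.

**Lemma 5.6.** *Let $T\subseteq[n]$. Suppose that every subset of $T$ with at most two elements lies in some $S\in\mathcal F$ with $S\subseteq T$. Then $|T|\le\kappa$.*

*Proof.* The assumption gives $B\subseteq T$. Choose a $j$-direction $\zeta_j$ for each $j\in T\setminus B$. By Proposition 5.5(a), all $G''(\zeta_i,\zeta_j)$ lie in $\mathfrak m\mathcal G$.

Choose a real basis $(b_i)$ of $M$ such that $G'(Q)b_1,\dots,G'(Q)b_p$ is a basis of $\mathcal G$. Let $g_1,\dots,g_p$ be the coordinates of $G$ in this basis. We write polynomials on $E_T$ in the coordinates $(z,c)$ of the point
$$Q+\sum z_ib_i+\sum c_j\zeta_j.$$
The $g_i$ have coefficients in $\mathcal O$, and their residues do not involve $c$. Hensel's lemma gives a real zero $P^*$ of $G$ with all $c_j=1$ and all $z_i\in\mathfrak m$.

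We show that $\tilde q_k(P^*)\ge0$ for each $k$. Put
$$q^\circ=\tilde q_k-\sum_{i=1}^p\bigl(\tilde q_k'(Q)b_i\bigr)g_i.$$
Then $q^\circ(P^*)=\tilde q_k(P^*)$. The operation $\tilde q_k\mapsto q^\circ$ is linear and annihilates $\langle G\rangle$. Let $S\in\mathcal F$ with $S\subseteq T$. By Proposition 5.5(b), the restriction of $q^\circ$ to $E_S$ is either zero or
$$\pi\Bigl(f-\sum_{i=1}^p(f'(Q)b_i)g_i\Bigr),\qquad f'(Q)b_i\in\mathcal O.$$
In the second case, its least coefficient valuation is $v(\pi)$. Exactly one monomial in $c$ alone, possibly the constant monomial, attains this valuation, and its coefficient is positive.

If $q^\circ$ vanishes on $E_T$, there is nothing to prove. Otherwise, let $\beta$ be its least coefficient valuation on $E_T$. Each monomial involves at most two of the $c_j$. It therefore occurs, with the same coefficient, in the restriction to some $E_S$ with $S\in\mathcal F$ and $S\subseteq T$.

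By the preceding description, some monomial in $c$ alone has a coefficient of valuation $\beta$, and every such coefficient is positive. Hence $t^{-\beta}q^\circ(P^*)$ has a positive residue.

Thus $P^*$ satisfies all inequalities $\tilde q_k\ge0$, and $x_j(P^*)\in\varepsilon_j(1+\mathfrak m)$ for $j\in\hat T$. By (P3), an order-preserving automorphism carries its $x$-part to $x^T$. Now (5.1) gives $|T|\le\kappa$. ∎

It remains to count. We use the weight-shifting argument of Motzkin and Straus [14] in its hypergraph form [8].

*Proof of Theorem 5.1.* For a nonempty family $\mathcal F$ as above, maximize $\sum_{S\in\mathcal F}\prod_{j\in S}\mu_j$ over the unit simplex in $\mathbb R^n$. Choose a maximizer with minimal support $T$.

Suppose that two indices of $T$ lie in no common member of $\mathcal F$ contained in $T$. Then the objective is affine when weight is shifted between them. One of them could be removed without loss, contrary to minimality. So Lemma 5.6 gives $|T|\le\kappa$, and the maximum is at most $\kappa^{-\kappa}$. Evaluating at $\mu_j=1/n$ yields
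$$|\mathcal F|\le(n/\kappa)^\kappa.$$

There are at most $(N+2)^m$ choices of $I$ and $(n+1)^{98m}$ choices of $B$. By (5.2), each pair admits at most $4^m$ choices of $Q$. Therefore
$$\bigl(4(N+2)(n+1)^{98}\bigr)^m\ \ge\ \binom n\kappa\Bigl(\frac\kappa n\Bigr)^\kappa\ \ge\ \frac1{n+1}\Bigl(1-\frac\kappa n\Bigr)^{-(n-\kappa)}\ \ge\ \frac{e^{\kappa(1-\kappa/n)}}{n+1}.$$
The middle inequality holds because $\kappa$ is a mode of the binomial distribution with parameters $n$ and $\kappa/n$.

Since $4(N+2)(n+1)^{98}\le Nn^{160}$ for $n\ge2$, we obtain
$$m\ge\frac{\kappa(1-\kappa/n)}{\ln N+160\ln n}-1\qquad(m\ge1).$$
If $m=0$, add one unused variable and apply this inequality. ∎

Theorems 3.2 and 5.1 prove (1.3), which has the following immediate consequences.

**Corollary 5.7.**

(a) *For $\kappa\le n/2$ and $N\ge n^{13}$, we have $1+m(n,\kappa,N)=\Theta(1+\kappa/\ln N)$, with absolute constants.*

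(b) *If $\kappa/n\to0$, $\ln N/\ln n\to\infty$, and $\kappa/\ln N\to\infty$, then $m(n,\kappa,N)=(1+o(1))\,\kappa/\ln N$.*

(c) *For $\kappa=\kappa(n)\le n/2$, reformulations with polynomially many quadratic constraints and a bounded number of auxiliary variables exist if and only if $\kappa=O(\ln n)$.*

## 6. Final remarks

For $\kappa\le n/2$, the $n$ auxiliary variables in (1.2) can be reduced to about $\kappa$ with complementarity conditions, and to order $1+\kappa/\ln n$ with polynomially many quadratic inequalities. Neither order can be improved. These results concern size only. We make no claim that the reformulation of Theorem 3.2 has the stationarity properties or the numerical behavior established for (1.2) in [6].

Three questions remain open. Our upper bound uses $N\ge n^{13}$, and we have not determined the order for nearly linear $N$. The two bounds also separate when $\kappa/n\to1$. Finally, Lemma 4.1 uses that the singular locus of a quadric is an affine subspace, so constraints of higher degree need a different argument.
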